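\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inte}{int}
\newcommand{\SP}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\CC}{\mathcal C}

\begin{document}

\title{On a short proof of the spectral criterion for the spherical quasi-convexity of quadratic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Ferreira, N\'emeth and Xiao on spherically quasi-convex quadratic functions on the spherical positive orthant. It uses only the spectral theorem and a weighted parallelogram identity. The sufficient condition in that theorem is shown to be necessary as well, and the resulting characterization holds for every proper cone. The known characterizations for matrices with two eigenvalues and for diagonal matrices follow as corollaries.
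\end{abstract}

\noindent
{\bf Keywords:} Sphere, spherical quasi-convexity, Rayleigh quotient, Z-matrix, copositivity.

\section{Introduction}

This paper concerns the question of when a quadratic function $q_A(x)=\langle Ax,x\rangle$ is quasi-convex along the geodesics of the part of the unit sphere that lies inside a convex cone. The question comes from minimizing $q_A$ on such a set. The sign of the infimum decides whether $A$ is copositive on the cone, and quasi-convexity makes every strict local minimizer a global one.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the symmetric matrix $A$. The main result of Ferreira, N\'emeth and Xiao \cite[Theorem~3]{FNX1} is a series of implications among six conditions on $A$, for the positive orthant. In particular, $q_A$ is spherically quasi-convex if $\lambda_2{\rm I_n}-A$ is copositive and $\lambda_1$ has a nonnegative eigenvector, and only if $A$ is a Z-matrix. The proof in \cite{FNX1} has four ingredients. The problem is transferred from spherical sub-level sets to cones. These cones are then examined case by case, according to the position of the level in the spectrum, with the help of elliptic cones. The Z-property is derived from a first order characterization of quasi-convexity on the sphere. Finally, the eigenvector is supplied by the Perron--Frobenius theorem. The sequel \cite{FNX2}, which is the closest later work known to us, extends the analysis of sub-level sets to subdual cones and obtains necessary conditions on the spectrum.

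Our goal is to prove all of \cite[Theorem~3]{FNX1} without the analysis of sub-level sets, differential calculus on the sphere or the Perron--Frobenius theorem. The central implication becomes a consequence of one identity, \eqref{eq:id} below, with no case distinctions. No result of \cite{FNX1} or \cite{FNX2} is assumed. A separate short argument gives the converse of that implication, which is not contained in \cite{FNX1}.

The underlying ideas are classical. Combining two vectors so as to reach a hyperplane on which a form is semidefinite is the usual way to prove the reverse Cauchy--Schwarz inequality for Lorentzian forms. Forms with one negative eigenvalue are also central in the Euclidean theory of quasi-convex quadratic functions; see \cite{Martos,Ferland}. Replacing an eigenvector by its componentwise absolute value is the standard variational substitute for the Perron--Frobenius theorem. For the converse we use the second order condition for quasi-convexity, which goes back to \cite{ArrowEnthoven}, with a test vector chosen as in \cite[Lemma~5]{FNX2}.

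Section~\ref{sec:basic} fixes the notation. Section~\ref{sec:cone} treats an arbitrary proper cone, and Section~\ref{sec:orthant} contains the main theorem and its corollaries. Section~\ref{sec:final} closes the paper with some remarks. Results of \cite{FNX1,FNX2} are numbered as in the arXiv versions.

\section{Basic results}\label{sec:basic}

Throughout, $n\ge2$, the canonical basis of $\R^n$ is $e^1,\dots,e^n$, the unit sphere is $\SP^{n-1}$, and $\R^n_+$ is the nonnegative orthant. A \emph{proper cone} is a closed convex cone $\K\subset\R^n$ with nonempty interior which is \emph{pointed}, that is, $\K\cap(-\K)=\{0\}$. Its \emph{dual} is $\K^*:=\{v:\langle v,x\rangle\ge0\text{ for all }x\in\K\}$, and $\K^*\neq\{0\}$. If $x\in\inte\K$, then $x-\varepsilon v\in\K$ for small $\varepsilon>0$, and therefore
\begin{equation}\label{eq:pos}
\langle v,x\rangle>0,\qquad \forall~v\in\K^*\setminus\{0\},\quad x\in\inte\K.
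\end{equation}
A matrix $B$ is \emph{$\K$-copositive} if $\langle Bx,x\rangle\ge0$ on $\K$, and \emph{copositive} if this holds for $\K=\R^n_+$. It is a \emph{Z-matrix} if $b_{ij}\le0$ whenever $i\ne j$. A symmetric matrix is \emph{irreducible} if no simultaneous permutation of its rows and columns splits it into two diagonal blocks.

We fix a symmetric matrix $A=(a_{ij})\in\R^{n\times n}$, with eigenvalues $\lambda_1\le\lambda_2\le\dots\le\lambda_n$ counted with multiplicity, and put
\[
\varphi_A(x):=\frac{\langle Ax,x\rangle}{\|x\|^2}\quad(x\ne0),\qquad
Q_c(x):=\langle Ax,x\rangle-c\|x\|^2\quad(c\in\R).
\]
For $x\neq0$, the number $Q_c(x)$ has the sign of $\varphi_A(x)-c$. By the spectral theorem, the minimum of $\varphi_A$ is $\lambda_1$, and it is attained exactly at the eigenvectors for $\lambda_1$. If $v$ is any such eigenvector, then completing it to an orthogonal basis of eigenvectors gives
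\begin{equation}\label{eq:spec}
\langle v,w\rangle=0\ \Longrightarrow\ \langle Aw,w\rangle\ge\lambda_2\|w\|^2.
\end{equation}

\section{Quadratic functions on spherically convex sets}\label{sec:cone}

In this section \emph{$\K$ is a proper cone, $\CC:=\SP^{n-1}\cap\inte\K$, and $q_A:\CC\to\R$ is given by $q_A(x):=\langle Ax,x\rangle$}. Since $\K$ is pointed, two points $x,y\in\CC$ are never antipodal. The minimal geodesic segment joining them is thus the radial projection of the chord $[x,y]$. It consists of $x$, $y$ and the points
\begin{equation}\label{eq:arc}
\frac{sx+ty}{\|sx+ty\|},\qquad s,t>0.
\end{equation}
These points lie in $\CC$, which means that $\CC$ is \emph{spherically convex}.

\begin{definition}
A function $f:\CC\to\R$ is \emph{spherically quasi-convex} if $f(z)\le\max\{f(x),f(y)\}$ for all $x,y\in\CC$ and all $z$ on the minimal geodesic segment joining them. It is \emph{spherically convex} if it is a convex function of arc length on every such segment.
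\end{definition}

We first rewrite this definition for $q_A$. The outcome is equivalent to \cite[Theorem~2]{FNX1}.

\begin{lemma}\label{lem:sum}
The function $q_A$ is spherically quasi-convex if and only if
\begin{equation}\label{eq:sum}
\varphi_A(x+y)\le\max\{\varphi_A(x),\varphi_A(y)\}
\end{equation}
for all $x,y\in\inte\K$. In that case \eqref{eq:sum} holds for all $x,y\in\K\setminus\{0\}$.
\end{lemma}

\begin{proof}
For $x,y\in\CC$ and $s,t>0$, the values of $q_A$ at $x$, at $y$ and at the point \eqref{eq:arc} are $\varphi_A(sx)$, $\varphi_A(ty)$ and $\varphi_A(sx+ty)$. As $sx$ and $ty$ are arbitrary points of $\inte\K$, the equivalence follows. The last assertion holds by continuity, because $\K$ is the closure of its interior and $x+y\ne0$ by pointedness.
\end{proof}

The next proposition is the main step of the paper.

\begin{proposition}\label{pr:suff}
If $\lambda_2{\rm I_n}-A$ is $\K$-copositive and $A$ has an eigenvector $v\in\K^*$ for $\lambda_1$, then $q_A$ is spherically quasi-convex.
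\end{proposition}

\begin{proof}
Let $x,y\in\inte\K$ and $c:=\max\{\varphi_A(x),\varphi_A(y)\}$. Then $Q_c(x)\le0$, $Q_c(y)\le0$ and, by copositivity, $c\le\lambda_2$. The numbers $a:=\langle v,x\rangle$ and $b:=\langle v,y\rangle$ are positive by \eqref{eq:pos}. The vector $bx-ay$ is orthogonal to $v$, so $Q_c(bx-ay)\ge0$ by \eqref{eq:spec}. Hence
\begin{equation}\label{eq:id}
ab\,Q_c(x+y)=(a+b)\bigl(b\,Q_c(x)+a\,Q_c(y)\bigr)-Q_c(bx-ay)\le0,
\end{equation}
where the equality holds for every quadratic form, by expansion. Thus $\varphi_A(x+y)\le c$, which is \eqref{eq:sum}.
\end{proof}

The converse is also true, although it is not needed for the implications stated in \cite[Theorem~3]{FNX1}. It sharpens \cite[Proposition~4]{FNX2}, which gives the alternative that $q_A\ge\lambda_2$ on $\CC$ or $q_A\le\lambda_2$ on $\CC$. For the position of the eigenvector, compare \cite[Lemma~4]{FNX2}.

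\begin{proposition}\label{pr:nec}
If $q_A$ is spherically quasi-convex, then $\lambda_2{\rm I_n}-A$ is $\K$-copositive and $A$ has an eigenvector in $\K^*$ for $\lambda_1$.
\end{proposition}

\begin{proof}
Let $x\in\inte\K$ and $c:=\varphi_A(x)$. We claim that, for $z\ne0$,
\begin{equation}\label{eq:test}
\langle Ax-cx,z\rangle=0\ \Longrightarrow\ \varphi_A(z)\ge c.
\end{equation}
Indeed, for such $z$ we have $Q_c(x\pm\varepsilon z)=\varepsilon^2Q_c(z)$. If $Q_c(z)<0$, then for small $\varepsilon>0$ the two points $x\pm\varepsilon z$ lie in $\inte\K$ and satisfy $\varphi_A<c$, while their sum $2x$ satisfies $\varphi_A=c$. This contradicts \eqref{eq:sum}.

Let $v^1,v^2$ be orthonormal eigenvectors for $\lambda_1,\lambda_2$. Their span contains some $z\ne0$ orthogonal to $Ax-cx$, and \eqref{eq:test} gives $\varphi_A(x)\le\varphi_A(z)\le\lambda_2$. Since $x\in\inte\K$ was arbitrary, $\lambda_2{\rm I_n}-A$ is $\K$-copositive by continuity.

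If $\langle v^1,\cdot\rangle$ has no zero on the convex set $\inte\K$, then $v^1$ or $-v^1$ belongs to $\K^*$. Otherwise, choose $x\in\inte\K$ orthogonal to $v^1$. Then \eqref{eq:test} applies to $z=v^1$, and with \eqref{eq:spec} it yields $\lambda_1\ge\varphi_A(x)\ge\lambda_2$. So $\lambda_1=\lambda_2$, and by the previous paragraph $Q_{\lambda_1}$ vanishes on the open set $\inte\K$. Hence $A=\lambda_1{\rm I_n}$, and every nonzero vector of $\K^*$ is an eigenvector for $\lambda_1$.
\end{proof}

\subsection{Quadratic functions on the spherical positive orthant}\label{sec:orthant}

We now take \emph{$\K=\K^*=\R^n_+$}, so that $\CC$ is the set of unit vectors with positive components. Part~(a) of the following theorem is \cite[Theorem~3]{FNX1}, with the same labels for the conditions. Part~(b) adds converses.

\begin{theorem}\label{th:main}
Let $A\in\R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Label six conditions as follows:
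\begin{enumerate}
\item[(i)] $q_A$ is spherically quasi-convex;
\item[(ii)] $A$ is a Z-matrix;
\item[(iii)] $\lambda_2{\rm I_n}-A$ is copositive and $A$ has an eigenvector in $\R^n_+$ for $\lambda_1$;
\item[(iv)] $A$ is a Z-matrix and $a_{ii}\le\lambda_2$ for all $i$;
\item[(v)] condition (iv) holds and $\lambda_1<\lambda_2$;
\item[(vi)] condition (iv) holds and $A$ is irreducible.
\end{enumerate}
Then:
\begin{enumerate}
\item[(a)] Each of (v) and (vi) implies (iii), and (iv)$\Leftarrow$(iii)$\Rightarrow$(i)$\Rightarrow$(ii).
\item[(b)] Conditions (i), (iii) and (iv) are equivalent. Unless $A$ is a multiple of ${\rm I_n}$, they are also equivalent to (v).
\end{enumerate}
\end{theorem}

\begin{proof}
(iii)$\Rightarrow$(i): This is Proposition~\ref{pr:suff}.

(i)$\Rightarrow$(ii): Let $i\ne j$. By symmetry we may assume that $c:=a_{ii}\ge a_{jj}$. For $t>0$, inequality \eqref{eq:sum} with $x=e^i$ and $y=te^j$ gives
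\[
0\ge Q_c(e^i+te^j)=2t\,a_{ij}+t^2(a_{jj}-a_{ii}).
\]
Dividing by $t$ and letting $t\to0$, we obtain $a_{ij}\le0$.

(iii)$\Rightarrow$(iv): The two implications above show that $A$ is a Z-matrix, and copositivity tested at $e^i$ gives $a_{ii}\le\lambda_2$.

(iv)$\Rightarrow$(iii): The matrix $\lambda_2{\rm I_n}-A$ has nonnegative entries, so it is copositive. Let $v$ be an eigenvector for $\lambda_1$ and $|v|:=(|v_1|,\dots,|v_n|)^\top\in\R^n_+$. Since $a_{ij}\le0$ for $i\ne j$, we have $\varphi_A(|v|)\le\varphi_A(v)=\lambda_1$. Thus $|v|$ minimizes $\varphi_A$ and is an eigenvector for $\lambda_1$.

As (v) and (vi) both contain (iv), part (a) is proved.

For part (b), Proposition~\ref{pr:nec} gives (i)$\Rightarrow$(iii), so (i), (iii) and (iv) are equivalent. If (iv) holds and $\lambda_1=\lambda_2$, then $\sum_i\lambda_i=\sum_ia_{ii}\le n\lambda_1$, which forces $A=\lambda_1{\rm I_n}$.
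\end{proof}

The following example shows that neither (ii) nor (vi) can be added to the equivalence.

\begin{example}
The matrix $\diag(1,2,3)$ satisfies (ii) but not (iv), so its quadratic function is not spherically quasi-convex. The matrix $\diag(1,2,2)$ satisfies (iv) but not (vi).
\end{example}

We end this section by deducing the two remaining theorems of \cite{FNX1}. The first is \cite[Theorem~4]{FNX1}.

\begin{corollary}\label{cor:two}
Assume that $\lambda_1<\lambda_2=\dots=\lambda_n$. Then $q_A$ is spherically quasi-convex if and only if $A$ has an eigenvector in $\R^n_+$ for $\lambda_1$.
\end{corollary}

\begin{proof}
The matrix $\lambda_2{\rm I_n}-A$ is positive semidefinite, hence copositive. The claim is therefore the equivalence (i)$\Leftrightarrow$(iii) of Theorem~\ref{th:main}.
\end{proof}

The second is \cite[Theorem~5]{FNX1}. We do not need its hypotheses that $n\ge3$ and that $A$ is nonsingular, nor the description of spherically convex quadratic functions from \cite{FN} used in its proof.

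\begin{corollary}\label{cor:diag}
Let $A$ be diagonal. Then $q_A$ is spherically quasi-convex but not spherically convex if and only if $\lambda_1<\lambda_2=\dots=\lambda_n$. In that case $A$ has an eigenvector in $\R^n_+$ for $\lambda_1$.
\end{corollary}

\begin{proof}
For a diagonal matrix, (iv) says that $\lambda_n\le\lambda_2$. By Theorem~\ref{th:main}, $q_A$ is thus spherically quasi-convex exactly when $\lambda_2=\dots=\lambda_n$. Assume this. If $\lambda_1=\lambda_2$, then $q_A$ is constant, hence spherically convex. If $\lambda_1<\lambda_2$, then some $e^k\in\R^n_+$ is an eigenvector for $\lambda_1$. Put $u:=(n-1)^{-1/2}\sum_{j\ne k}e^j$. The geodesic $\gamma(t):=(\cos t)e^k+(\sin t)u$, $0<t<\pi/2$, lies in $\CC$, and
\[
q_A(\gamma(t))=\lambda_1+(\lambda_2-\lambda_1)\sin^2t
\]
is strictly concave on $(\pi/4,\pi/2)$. So $q_A$ is not spherically convex.
\end{proof}

\section{Final remarks}\label{sec:final}

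Identity \eqref{eq:id} has a geometric meaning. For $c\le\lambda_2$, the form $Q_c$ is an ordinary convex function on the affine hyperplane $\langle v,x\rangle=1$, and radial projection onto this hyperplane turns the geodesic segments of $\CC$ into straight segments. This is why all relevant levels $c$ can be treated at once.

On the orthant, Theorem~\ref{th:main} says that $q_A$ is spherically quasi-convex exactly when $\lambda_2{\rm I_n}-A$ has no negative entry. Checking this requires one eigenvalue and no copositivity test. For any other proper cone, subdual or not, Propositions~\ref{pr:suff} and~\ref{pr:nec} together give a necessary and sufficient condition. This covers the Lorentz cone, for which a partial characterization was obtained in \cite{FNX2}.

\end{document}
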